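# Least Favourable Coherence in Simultaneous Inference for High Dimensional Spectral Densities

Claude

*Autonomous unpublished manuscript*

***Abstract*—The critical value for simultaneous inference on a spectral density matrix depends on the unknown coherences between the component series. We determine, to first order, how large it can be. Consider the Gaussian limit of Welch's estimator, standardized by the auto-spectra, at $M$ frequencies and on an arbitrary set $\mathcal E$ of entries. The supremum of its critical value over all coherence structures is asymptotic to $\sqrt{2\log(M\kappa(\mathcal E))}$ as $M\kappa(\mathcal E)\to\infty$, where $\kappa(\mathcal E)$ is a multiplicative vertex cover number. For the whole $p\times p$ matrix $\kappa=p$, so all $p^2$ entries cost no more than $p$ independent auto-spectra. The same upper bound holds for the estimator itself under geometrically decaying functional dependence, exponential-type moments and auto-spectra bounded below, provided that the length and the number of segments both dominate a power of $\log(M\kappa)$. It is attained by Gaussian white noise. The main tool is a dimension-free fractional moment inequality for bilinear forms in a Gaussian Hermitian matrix.**

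***Index Terms*—Coherence, high dimensional time series, least favourable distribution, simultaneous inference, spectral density, spin glass interpolation.**

## I. Introduction

A spectral density matrix records how each pair of series moves together at each frequency. When there are many series, its entries are examined simultaneously, and the price of this multiplicity depends on how their estimation errors are correlated.

Let $X_t\in\mathbb R^p$ be stationary with mean zero. Put $\Gamma(k)=\mathbb EX_kX_0^\top$ and $F(\theta)=(2\pi)^{-1}\sum_k\Gamma(k)e^{-\iota k\theta}$, where $\iota=\sqrt{-1}$. Split a sample of size $T=nB$ into $n$ segments $\mathcal B_1,\dots,\mathcal B_n$ of even length $B$. Welch's estimator [2] is

$$\widehat F(\theta)=\frac1{2\pi T}\sum_{r=1}^n\Big(\sum_{t\in\mathcal B_r}X_te^{-\iota t\theta}\Big)\Big(\sum_{t\in\mathcal B_r}X_te^{-\iota t\theta}\Big)^*.$$

Zhang and Zhang [1] approximate the largest entry of $\sqrt n(\widehat F-\mathbb E\widehat F)$ over the Fourier frequencies by the maximum of a Gaussian field whose covariance is determined by $F$. They calibrate this maximum by resampling, both for the whole matrix and for selected sets of entries. We ask which $F$ makes the critical value largest, and how large it then is.

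Suppose that the auto-spectra equal one and that $M$ frequencies are used. A union bound over the whole matrix gives $\sqrt{2\log(Mp^2)}$, whereas incoherent series give $\sqrt{2\log(Mp)}$. The usual Gaussian comparison inequalities do not close this gap. Coherence correlates the errors, which tends to lower their maximum, but it can also double the variance of the real part of a cross-spectral error.

We show that the smaller value is the worst case. More generally, for a nonempty set $\mathcal E\subset\{1,\dots,p\}^2$ of entries, the effective number of tests at each frequency is

$$\kappa(\mathcal E)=\min\Big\{\sum_{i=1}^pw_i:\ w_i\ge0,\ \ w_iw_j\ge1\text{ for all }(i,j)\in\mathcal E\Big\}.\tag{1}$$

Earlier results are of three kinds. Concentration bounds [1], [3], [4], [5] control the order of the maximal error, with unspecified constants. Gaussian approximations [1], [6] allow general coherence, but do not evaluate the Gaussian maximum. Exact constants are known for particular structures. These include independent component series [7] and, for sample covariances or correlations, independent [8], banded [9], autoregressive [10] and equicorrelated [11], [12] populations. We know of no earlier bound, valid for all coherence or correlation matrices, that improves on the leading constant of the union bound.

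Our proof uses spin glass methods. A bilinear form in a symmetric Gaussian matrix is the Hamiltonian of the Little model (see [13]), here with arbitrary sets of spins. We use interpolation in the manner of Guerra and Toninelli [14], the Ghirlanda–Guerra identities [15], and Panchenko's synchronization theorem [16], [17]. Mourrat [18] obtained free energy bounds for non-convex models by applying synchronization at an extremal choice of perturbation, and we borrow this idea. Recent work on non-convex free energies includes [19], [20], [21]; Ho [20] also interpolates between independent blocks and a coupled system. The step particular to our argument is to double the system repeatedly, until it becomes a bipartite model on a hypercube to which the Cauchy–Schwarz inequality applies.

Section II solves the problem for the Gaussian limit, and Section III treats Welch's estimator. Section IV gives a consequence for sample covariance matrices. Proofs are in Section V, with supporting lemmas in the Appendix.

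We write $A^*$ for the conjugate transpose, $A^{\circ q}$ for the entrywise power, $|x|$ for the Euclidean norm, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Constants $C,c>0$ may change from line to line.

## II. The Worst-Case Critical Value

Let $G$ be a GUE matrix. That is, $G$ is Hermitian, its entries on and above the diagonal are independent, $G_{ii}\sim N(0,1)$, and the off-diagonal entries are circular complex Gaussian with $\mathbb E|G_{ij}|^2=1$.

A *coherence matrix* $\Psi$ is a positive semidefinite Hermitian matrix with unit diagonal. Choose unit vectors with $\Psi_{ij}=u_i^*u_j$ and set $Z_{ij}=u_i^*Gu_j$. Then

$$\mathbb EZ_{ij}\overline{Z_{hl}}=\Psi_{ih}\Psi_{lj},\qquad \mathbb EZ_{ij}Z_{hl}=\Psi_{il}\Psi_{hj}.\tag{2}$$

For $\Psi_{ij}=F_{ij}/\sqrt{F_{ii}F_{jj}}$, this is the limit of $\sqrt n(\widehat F_{ij}-\mathbb E\widehat F_{ij})/\sqrt{F_{ii}F_{jj}}$ at a frequency in $(0,\pi)$ given by [1, Theorem 3]. The limits at distinct frequencies are independent.

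All our upper bounds follow from one inequality.

**Theorem 1.** *For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for every dimension $d$, all finitely supported probability measures $\mu,\nu$ on the unit sphere of $\mathbb C^d$, and every $\beta>0$,*

$$\mathbb E\Big(\iint e^{\beta\,\mathrm{Re}(u^*Gv)}\,d\mu(u)\,d\nu(v)\Big)^{1/2}\le C_\epsilon\, e^{(1+\epsilon)\beta^2/8}.\tag{3}$$

**Remark 1.** The constant $1/8$ is optimal: when $\mu=\nu$ is a point mass, the left side equals $e^{\beta^2/8}$. If all entries of $G$ were independent, (3) would follow from Jensen's inequality. For Hermitian $G$ that argument gives only $e^{\beta^2/4}$, because $\mathrm{Re}(u^*Gv)$ has variance $\{1+\mathrm{Re}((u^*v)^2)\}/2$.

**Corollary 2.** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that, for all $p$, $\Psi$, $\mathcal E$ and $x>0$,*

$$\mathbb P\Big(\max_{(i,j)\in\mathcal E}|Z_{ij}|\ge x\Big)\le C_\epsilon\,\kappa(\mathcal E)\,e^{-(1-\epsilon)x^2/2}.$$

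**Example 1.** The whole matrix has $\kappa=p$. So do the diagonal and, for $p\ge2$, the set of all off-diagonal entries. A block $I\times J$ with $I\cap J=\emptyset$ has $\kappa=2\sqrt{|I||J|}$. Summing the constraints in (1) shows that, in general,

$$|\mathcal E|\le\kappa(\mathcal E)^2.\tag{4}$$

Now let $Z^{(1)},\dots,Z^{(M)}$ be independent fields of the form (2), each with its own coherence matrix. For $\alpha_0\in(0,1)$, let $c_{1-\alpha_0}(\mathcal E,M)$ be the supremum, over all these matrices, of the $(1-\alpha_0)$-quantile of $\max_{l\le M}\max_{(i,j)\in\mathcal E}|Z^{(l)}_{ij}|$. Put

$$\Lambda=2\log(M\kappa(\mathcal E)).$$

**Theorem 3.** *Fix $\alpha_0\in(0,1)$. Along any sequence of $(p,\mathcal E,M)$ with $\Lambda\to\infty$,*

$$c_{1-\alpha_0}(\mathcal E,M)=(1+o(1))\sqrt\Lambda.$$

*The same holds if $|Z_{ij}|$ is replaced by $\max\{|\mathrm{Re}\,Z_{ij}|,|\mathrm{Im}\,Z_{ij}|\}$. For the whole matrix, $\Psi=I_p$ attains this value to first order.*

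Theorem 3 thus covers both types of deviation studied in [1].

**Remark 2.** Incoherence is not least favourable for every $\mathcal E$. For a block between two disjoint groups it gives at most $(1+o(1))\sqrt{\log(M|I||J|)}$, while the worst case is asymptotic to $\sqrt{\log(M^2|I||J|)}$. The least favourable model in our proof consists of independent groups, in each of which several series are noisy copies of one central series.

## III. Simultaneous Inference with Welch's Estimator

As in [1], let $X_t=\mathcal G(\varepsilon_t,\varepsilon_{t-1},\dots)$ with i.i.d. innovations. The functional dependence measure [22] is $\delta_{t,q,j}=\|X_{tj}-X'_{tj}\|_q$, where $X'_t$ is obtained by replacing $\varepsilon_0$ with an independent copy. We take

$$\Theta=\{2\pi k/B:1\le k\le M\},\qquad M=B/2-1.$$

The process, $p$, $B$ and $\mathcal E$ may vary with $T$. The constants in the following assumptions may not.

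**Assumption 1.** *There are $\alpha\ge0$, $\rho\in(0,1)$ and $K_0<\infty$ such that $\sum_{t\ge m}\delta_{t,q,j}\le K_0q^\alpha\rho^m$ for all $m\ge0$, $q\ge2$ and $j\le p$.*

**Assumption 2.** *There is $c_1>0$ such that $F_{ii}(\theta)\ge c_1$ for all $i\le p$ and $\theta\in\Theta$.*

These are the first two assumptions of [1], with a bounded dependence adjusted norm. The third assumption there restricts the coherences and is not needed here. Define

$$D_{\mathcal E}=\sqrt n\,\max_{\theta\in\Theta}\max_{(i,j)\in\mathcal E}\frac{|\widehat F_{ij}(\theta)-\mathbb E\widehat F_{ij}(\theta)|}{\sqrt{F_{ii}(\theta)F_{jj}(\theta)}}.$$

**Theorem 4.** *Let $B\to\infty$ and fix $\epsilon>0$.*

*(i) If Assumptions 1 and 2 hold and*

$$\Lambda^{4\alpha+1}=o(\min\{B,n\}),\tag{5}$$

*then $\mathbb P(D_{\mathcal E}>(1+\epsilon)\sqrt\Lambda)\to0$.*

*(ii) If $\Lambda=o(n)$, then for every sequence of sets $\mathcal E$ there are Gaussian white noise processes with unit variances such that $\mathbb P(D_{\mathcal E}<(1-\epsilon)\sqrt\Lambda)\to0$.*

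Gaussian white noise satisfies Assumption 1 with $\alpha=1/2$, so the constant in (i) cannot be reduced. For the whole matrix, [1, Theorem 1] gives $D_{\mathcal E}=O_{\mathbb P}(\log^{2\alpha+1}(Bp))$. Under (5), Theorem 4 replaces this by $\{1+o_{\mathbb P}(1)\}\sqrt{2\log(Bp)}$.

**Corollary 5.** *Under the conditions of Theorem 4(i), suppose also that $T=o(B^3\Lambda)$. Then, with probability tending to one,*

$$|\widehat F_{ij}(\theta)-F_{ij}(\theta)|\le(1+\epsilon)\sqrt{\widehat F_{ii}(\theta)\widehat F_{jj}(\theta)\,\Lambda/n}\qquad\text{for all }\theta\in\Theta,\ (i,j)\in\mathcal E.$$

**Remark 3.** This band requires no resampling. Take the whole matrix with $\log B=o(\log p)$. The band is then shorter, by a factor tending to $\sqrt2$, than the one with the union bound critical value $\sqrt{2\log(Mp^2)}$.

The results are first-order statements. Our constant $C_\epsilon$ comes from a compactness argument and is not explicit. For a given process and sample size, the resampling methods of [1] may give shorter bands.

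## IV. Extension to Sample Covariance Matrices

Real vectors are a special case of Theorem 1.

**Corollary 6.** *Let $X_1,\dots,X_n$ be i.i.d. $N(0,\Sigma)$, where $\Sigma$ is any $p\times p$ correlation matrix, and let $\widehat\Sigma=n^{-1}\sum_rX_rX_r^\top$. If $p\to\infty$ and $\log p=o(n)$, then*

$$\max_{i,j}|\widehat\Sigma_{ij}-\Sigma_{ij}|\le\{2+o_{\mathbb P}(1)\}\sqrt{\log p/n},$$

*with asymptotic equality when $\Sigma=I_p$.*

The union bound gives the constant $2\sqrt2$. Thus the constant $2$, familiar from independent coordinates [8], is an upper bound for every Gaussian correlation structure.

## V. Proofs

### A. Proofs of Results in Section II

A *spin* is a pair $\sigma=(u,v)$ of unit vectors. The *overlap* of $\sigma$ and $\sigma'=(u',v')$ is

$$R(\sigma,\sigma')=\begin{pmatrix}R^{uu}&R^{uv}\\R^{vu}&R^{vv}\end{pmatrix}=\begin{pmatrix}u^*u'&u^*v'\\v^*u'&v^*v'\end{pmatrix}.$$

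Define a real quadratic form on complex $2\times2$ matrices by

$$\xi(R)=\mathrm{Re}\big(R^{uu}\overline{R^{vv}}+R^{uv}\overline{R^{vu}}\big).$$

If $R$ is Hermitian and either positive or negative semidefinite, then

$$\xi(R)\ge|R^{uv}|^2+\mathrm{Re}((R^{uv})^2)\ge0.\tag{6}$$

Also $|\xi(R-\tilde R)|\le8$ for any two overlaps.

The process $H(\sigma)=\sqrt2\,\mathrm{Re}(u^*Gv)$ has covariance $\xi(R(\sigma,\sigma'))$. Let $W$ have i.i.d. circular complex Gaussian entries of variance one. For two spins $\sigma=(u,v)$ and $\tilde\sigma=(\tilde u,\tilde v)$, put

$$H^{\rm e}(\sigma,\tilde\sigma)=\sqrt2\,\mathrm{Re}(u^*W\tilde v)+\sqrt2\,\mathrm{Re}(v^*W\tilde u).\tag{7}$$

With $R=R(\sigma,\sigma')$ and $\tilde R=R(\tilde\sigma,\tilde\sigma')$, direct calculation gives

$$\begin{aligned}\mathbb EH^{\rm e}(\sigma,\tilde\sigma)H^{\rm e}(\sigma',\tilde\sigma')&=\mathrm{Re}\big(R^{uu}\overline{\tilde R^{vv}}+\tilde R^{uu}\overline{R^{vv}}+R^{uv}\overline{\tilde R^{vu}}+\tilde R^{uv}\overline{R^{vu}}\big)\\&=\xi(R)+\xi(\tilde R)-\xi(R-\tilde R).\end{aligned}\tag{8}$$

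In particular, the law of $H^{\rm e}$ is symmetric in its two arguments.

Let $Q=Q(R)$ be the real $4\times4$ matrix of inner products $\mathrm{Re}(x^*y)$ between $x\in(u,\iota u,v,\iota v)$ and $y\in(u',\iota u',v',\iota v')$. It is the real representation of $R$. Hence $Q$ is symmetric exactly when $R$ is Hermitian, and the correspondence preserves the semidefinite order.

Enumerate as $\varphi_1,\varphi_2,\dots$ all nonempty finite products of the functions

$$R\mapsto x^\top Q^{\circ q}x,\qquad q\ge1,\ x\in\mathbb Q^4.$$

Scale each by a positive constant so that $|\varphi_j|\le1$ on overlaps. By the Schur product theorem, each $\varphi_j(R(\sigma,\sigma'))$ is a covariance kernel.

*Proof of Theorem 1.* We may assume $\epsilon<1$. Put $t=\beta^2/2$ and $\eta=\epsilon/4$. Take $J$ and $\delta\le\sqrt\eta$ from Lemma 8, and set

$$\gamma=2\delta^{-1}\sqrt{160J/\eta}.$$

These constants depend only on $\epsilon$.

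Partition the closed unit disc into $N_\delta$ sets of diameter at most $\delta$. Let $\pi$ be the restriction of $\mu\otimes\nu$ to those spins for which $u^*v$ lies in one given set. The square root is subadditive, so it suffices to prove, for $\pi\ne0$, that

$$\log\mathbb E\Big(\int e^{\sqrt tH}\,d\pi\Big)^{1/2}\le\frac t4+\eta t+\frac{J\gamma^2}3.\tag{9}$$

*Step 1: Systems on hypercubes.* Let $K=\lceil t\rceil$ and $\Delta=t/K\le1$. For $0\le k\le K$, place a spin $\sigma_a$ at each vertex $a$ of the cube $\{0,1\}^k$. Define

$$\mathcal H_k^\lambda=\sqrt{t-k\Delta}\sum_aH_a(\sigma_a)+\sqrt\Delta\sum_{\text{edges }\{a,b\}}H^{\rm e}_{ab}(\sigma_a,\sigma_b)+\sum_a\sum_{j\le J}\lambda_{aj}h_{aj}(\sigma_a).$$

Here $H_a$ and $H^{\rm e}_{ab}$ are copies of $H$ and $H^{\rm e}$, and $h_{aj}$ is a centred Gaussian process with covariance $\varphi_j(R)$. All these processes are independent. Put

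$$f_k(\lambda)=\log\mathbb E\Big(\int e^{\mathcal H_k^\lambda}\,d\pi^{\otimes2^k}\Big)^{1/2},\qquad P_k=\max_\lambda\{f_k(\lambda)-|\lambda-\gamma\mathbf 1|^2\}.$$

Jensen's inequality gives

$$f_k(0)\le f_k(\lambda)\le f_k(0)+|\lambda|^2/4.$$

Hence the maximum is attained, and $P_0\ge f_0(0)$, which is the left side of (9). Since $\max_x\{x^2/4-(x-\gamma)^2\}=\gamma^2/3$, we also have $P_K\le f_K(0)+2^KJ\gamma^2/3$.

At $k=K$ the terms $H_a$ vanish. Bound $\pi$ by $\mu\otimes\nu$ and split the variables into two classes. The first contains $u_a$ for even vertices and $v_b$ for odd vertices. The second contains the remaining variables.

Each edge joins an even vertex to an odd one, so one term of (7) involves only the first class and the other only the second. The integral therefore factors as $\mathcal Z'\mathcal Z''$. Each term of (7) has variance one and there are $K2^{K-1}$ edges, so

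$$\mathbb E\mathcal Z'=\mathbb E\mathcal Z''=\exp(2^Kt/4).$$

By the Cauchy–Schwarz inequality,

$$2^{-K}P_K\le t/4+J\gamma^2/3.\tag{10}$$

It remains to prove that

$$P_{k+1}\ge2P_k-2^{k+1}\eta\Delta,\qquad0\le k<K.\tag{11}$$

Indeed, dividing (11) by $2^{k+1}$, summing over $k$ and using (10) yields (9).

*Step 2: Doubling.* For a system with partition function $\mathcal Z$, let $\langle\cdot\rangle$ denote the Gibbs average over independent replicas. Write $\tilde{\mathbb E}Y=\mathbb E(\mathcal Z^{1/2}Y)/\mathbb E\mathcal Z^{1/2}$, and let $R^a_{ll'}$ be the overlap of replicas $l,l'$ at vertex $a$.

The joint weight of $r$ replicas contains the factor $\mathcal Z^{1/2-r}$. Gaussian integration by parts therefore gives, for any bounded function $g$ of $r$ replicas,

$$\tilde{\mathbb E}\langle g\,h_{aj}(\sigma_a^1)\rangle=\lambda_{aj}\,\tilde{\mathbb E}\Big\langle g\Big\{\sum_{l=1}^r\varphi_j(R^a_{1l})-(r-\tfrac12)\varphi_j(R^a_{1,r+1})\Big\}\Big\rangle.\tag{12}$$

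Fix $k$, put $L=2^k$, and let $\lambda^\star$ attain $P_k$. By (12),

$$|\partial f_k/\partial\lambda_{aj}|=\tfrac12|\tilde{\mathbb E}\langle h_{aj}\rangle|\le\tfrac34|\lambda_{aj}|.$$

The first-order condition gives $2|\lambda^\star_{aj}-\gamma|\le\frac34|\lambda^\star_{aj}|$, and so $\lambda^\star_{aj}\ge\gamma/2$.

View the next cube as two copies of the present one, with corresponding vertices $a$ and $\tilde a$. For $s\in[0,\Delta]$, give the vertex terms the coefficient $\sqrt{t-k\Delta-s}$ and the new edges $\{a,\tilde a\}$ the coefficient $\sqrt s$. The old edges keep the coefficient $\sqrt\Delta$.

Let $f(s,\lambda)$ be the resulting value of $\log\mathbb E\mathcal Z^{1/2}$. Then $f(\Delta,\cdot)=f_{k+1}$ and $f(0,(\lambda',\lambda''))=f_k(\lambda')+f_k(\lambda'')$. Gaussian interpolation and (8) give

$$\partial_sf(s,\lambda)=\frac18\sum_a\tilde{\mathbb E}\big\langle\xi(R^a_{12}-R^{\tilde a}_{12})-2\xi(R^a_{11}-R^{\tilde a}_{11})\big\rangle,\tag{13}$$

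where the sum runs over the $L$ pairs $\{a,\tilde a\}$. By the choice of $\pi$, we have $|\xi(R^a_{11}-R^{\tilde a}_{11})|\le\delta^2\le\eta$. In particular,

$$|f(s,\lambda)-f(0,\lambda)|\le2L\qquad\text{for all }s,\lambda.\tag{14}$$

*Step 3: Concentration along the interpolation.* The point $\lambda^\circ=(\lambda^\star,\lambda^\star)$ maximizes $f(0,\lambda)-|\lambda-\gamma\mathbf 1|^2$. Put $y=4(\lambda^\circ-\gamma\mathbf 1)$. By (14), for every $z\in\mathbb R^{2LJ}$,

$$f(s,\lambda^\circ+z)-f(s,\lambda^\circ)\le y\cdot z/2+|z|^2+4L.$$

From now on, averages refer to the system at $(s,\lambda^\circ)$. Let $h$ be the vector of all the values $h_{aj}(\sigma_a)$ and $h_{\tilde aj}(\sigma_{\tilde a})$. The left side above equals $\log\tilde{\mathbb E}[\langle e^{z\cdot h}\rangle^{1/2}]$, which is at least $\log\tilde{\mathbb E}\langle e^{z\cdot h/2}\rangle$. Hence

$$\tilde{\mathbb E}\langle e^{z\cdot(h-y)/2}\rangle\le e^{|z|^2+4L}.$$

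Integrating over $z\sim N(0,I/4)$ gives $\tilde{\mathbb E}\langle e^{|h-y|^2/32}\rangle\le2^{LJ}e^{4L}$. By Jensen's inequality,

$$\tilde{\mathbb E}\langle|h-y|^2\rangle\le160LJ.\tag{15}$$

*Step 4: The sign of the derivative.* Note that $y_{\tilde aj}=y_{aj}$. Call $a$ *good* if

$$\sum_{j\le J}\tilde{\mathbb E}\big\langle(h_{aj}-y_{aj})^2+(h_{\tilde aj}-y_{aj})^2\big\rangle\le160J/\eta.$$

By (15), at most $\eta L$ vertices are not good.

Let $a$ be good and $|g|\le1$. Replacing $h_{aj}$ by $y_{aj}$ on the left of (12) and dividing by $\lambda^\star_{aj}\ge\gamma/2$ produces an error of at most $2\gamma^{-1}\sqrt{160J/\eta}=\delta$. The same holds at $\tilde a$.

Thus the two overlap arrays satisfy condition (18) of Lemma 8 with the *same* constants $c_j=y_{aj}/\lambda^\star_{aj}$. That lemma gives

$$\tilde{\mathbb E}\langle\xi(R^a_{12}-R^{\tilde a}_{12})\rangle\ge-\eta.$$

For the other vertices we use the lower bound $-8$. By (13),

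$$\partial_sf(s,\lambda^\circ)\ge-\tfrac L8(\eta+8\eta+2\eta)\ge-2L\eta.$$

Consequently $P_{k+1}\ge f(\Delta,\lambda^\circ)-|\lambda^\circ-\gamma\mathbf 1|^2\ge2P_k-2L\eta\Delta$, which is (11). □

*Proof of Corollary 2.* Let $w$ attain (1), and write $\kappa=\kappa(\mathcal E)$. Let $\Omega=\{2\pi l/N:1\le l\le N\}$ with $N\ge3$. Give $u_i$ the $\mu$-mass $w_i/\kappa$, and give $e^{\iota\omega}u_j$ the $\nu$-mass $w_j/(N\kappa)$ for each $\omega\in\Omega$.

Suppose that $|Z_{ij}|\ge x$ for some $(i,j)\in\mathcal E$. Then $\mathrm{Re}(e^{\iota\omega}Z_{ij})\ge x':=x\cos(\pi/N)$ for some $\omega\in\Omega$, so the integral in (3) is at least $e^{\beta x'}/(N\kappa^2)$.

Apply Theorem 1 with $\epsilon/2$ and $\beta=2x'$. By Markov's inequality, the probability of this event is at most

$$C_{\epsilon/2}\sqrt N\,\kappa\,e^{-(1-\epsilon/2)x'^2/2}.$$

It remains to choose $N$ large. □

*Proof of Theorem 3.* The upper bound follows by summing Corollary 2 over the $M$ fields.

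For the lower bound, Lemma 9 gives $m$ disjoint stars in $\mathcal E$, with $s$ leaves each, such that

$$\Lambda_0:=2\log(Mm)+\log s\ge(1-o(1))\Lambda.$$

Put $b=2\log(Mm)/\Lambda_0$, so that $b=1$ if $s=1$. For a leaf $j\ne i$ of the star with centre $i$, let

$$u_j=\sqrt b\,e_i+\sqrt{1-b}\,e_j.\tag{16}$$

For all other indices let $u_i=e_i$, the standard basis vector. Use these vectors for each of the $M$ fields. For a centre $i$ and one of its leaves $j$,

$$\mathrm{Re}\,Z^{(l)}_{ij}=\sqrt b\,G^{(l)}_{ii}+\sqrt{1-b}\,\mathrm{Re}\,G^{(l)}_{ij}.$$

First choose $(l,i)$ to maximize $G^{(l)}_{ii}$, and then choose the best leaf. The two stages involve independent variables. They give

$$\sqrt b\sqrt{2\log(Mm)}+\sqrt{1-b}\sqrt{\log s}+O_{\mathbb P}(1)=\sqrt{\Lambda_0}+O_{\mathbb P}(1).$$

Only real parts were used, so this covers both types of deviation. For $\Psi=I_p$, the $Mp$ diagonal entries are i.i.d. standard normal, which proves the last assertion. □

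### B. Proofs of Results in Sections III and IV

*Proof of Theorem 4(i).* Let $\mathcal V$ be the set of indices occurring in $\mathcal E$. By (4), $|\mathcal V|\le2\kappa^2$ and $M|\mathcal V|^2\le4e^{2\Lambda}$. Also $\Lambda\to\infty$. For $\theta\in\Theta$, define

$$Y_{ri}=(2\pi BF_{ii}(\theta))^{-1/2}\sum_{t\in\mathcal B_r}X_{ti}e^{-\iota t\theta},\qquad Y^\circ_{ri}=\mathbb E(Y_{ri}\mid\varepsilon_t,\ t\in\mathcal B_r).$$

The vectors $Y^\circ_r$ are i.i.d. in $r$. We use the inequality $\|\sum d_r\|_q^2\le(q-1)\sum\|d_r\|_q^2$ for martingale differences [23], applied to real and imaginary parts.

*Step 1: Reduction to independent segments.* Let $\mathcal F_t=\sigma(\varepsilon_t,\varepsilon_{t-1},\dots)$. Decompose $X_{ti}$ into the projections $\mathbb E(X_{ti}\mid\mathcal F_{t-k})-\mathbb E(X_{ti}\mid\mathcal F_{t-k-1})$, whose $q$-norms are at most $\delta_{k,q,i}$. This gives

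$$\|Y^\circ_{ri}\|_q\le\|Y_{ri}\|_q\le Cq^{\alpha+1/2}.$$

If $t$ is the $m$th point of its segment, conditioning on that segment changes $X_{ti}$ by at most $\sum_{k\ge m}\delta_{k,q,i}$ in $q$-norm. Summing over $m$,

$$\|Y_{ri}-Y^\circ_{ri}\|_q\le Cq^\alpha B^{-1/2}.$$

Similarly, for $k\ge1$, resampling the innovations of segment $r-k$ changes $Y_{ri}$ by at most $Cq^\alpha B^{-1/2}\rho^{(k-1)B}$ in $q$-norm. It leaves $Y^\circ_{ri}$ unchanged.

Put $\zeta_r=Y_{ri}\overline{Y_{rj}}-Y^\circ_{ri}\overline{Y^\circ_{rj}}$. Hölder's inequality gives $\|\zeta_r\|_q\le Cq^{2\alpha+1/2}B^{-1/2}$ and, for $k\ge0$,

$$\big\|\mathbb E(\zeta_r\mid\mathcal F_{(r-k)B})-\mathbb E(\zeta_r\mid\mathcal F_{(r-k-1)B})\big\|_q\le Cq^{2\alpha+1/2}B^{-1/2}\rho^k.$$

For fixed $k$ these are martingale differences in $r$. Summing first over $r$ and then over $k$, we obtain

$$\Big\|n^{-1/2}\sum_r(\zeta_r-\mathbb E\zeta_r)\Big\|_q\le Cq^{2\alpha+1}B^{-1/2}.$$

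Take $q=\Lambda$. The maximum of these sums over $\Theta\times\mathcal V^2$ is $O_{\mathbb P}(\Lambda^{2\alpha+1}B^{-1/2})$, which is $o_{\mathbb P}(\sqrt\Lambda)$ by (5). We may therefore replace $Y$ by $Y^\circ$ in $D_{\mathcal E}$.

*Step 2: Covariance and truncation.* Apply [1, Lemma 10(i)], with its truncation lag tending to infinity. It shows that the covariances and pseudo-covariances of the products $Y_{1i}\overline{Y_{1j}}$ differ from (2) by $O(B^{-1})$, uniformly in the indices and in $\theta\in\Theta$. By the bound on $\|\zeta_1\|_2$, the error for $Y^\circ$ is $O(B^{-1/2})$.

Fix $N$ and take $\Omega$ as in the proof of Corollary 2. For $k=(i,j,\omega)\in\mathcal V^2\times\Omega$, let

$$U_{rk}=\mathrm{Re}\big\{e^{\iota\omega}\big(Y^\circ_{ri}\overline{Y^\circ_{rj}}-\mathbb EY^\circ_{ri}\overline{Y^\circ_{rj}}\big)\big\}.$$

With $a=2\alpha+1$, we have $\|U_{rk}\|_q\le Cq^a$. Hence $\mathbb E\exp(c|U_{rk}|^{1/a})\le2$ for some $c>0$.

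Truncate at $\tau=\{4(\Lambda+\log n)/c\}^a$ and recentre, obtaining $\tilde U_{rk}$. Each variable exceeds $\tau$ in modulus with probability at most $2e^{-4\Lambda}n^{-4}$. Thus, with probability tending to one, no truncation occurs for any $\theta,r,k$. The changes in means and covariances are $O(n^{-1})$.

Let $x=(1+\epsilon/2)\sqrt\Lambda$ and $\beta=2x$. By (5),

$$\beta n^{-1/2}\tau^{1-1/a}\le C\sqrt{\Lambda/n}\,(\Lambda+\log n)^{2\alpha}\to0.$$

Since $|\tilde U_{rk}|\le2\tau$, it follows that

$$\mathbb E|\tilde U_{rk}|^3e^{3\beta|\tilde U_{rk}|/\sqrt n}\le C.$$

*Step 3: Comparison.* Put $S_k=n^{-1/2}\sum_r\tilde U_{rk}$. Apply Lemma 10 with the Gaussian vector $(\mathrm{Re}(e^{\iota\omega}Z_{ij}))$ and the weights $w_iw_j/(N\kappa^2)$, and then apply Theorem 1. For any fixed $\epsilon'>0$,

$$\mathbb E\Big(\sum_k\frac{w_iw_j}{N\kappa^2}e^{\beta S_k}\Big)^{1/2}\le C_{\epsilon'}e^{(1+\epsilon'+o(1))\beta^2/8},$$

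uniformly in $\theta$. Markov's inequality and a union bound over $\Theta$ give

$$\mathbb P\Big(\max_{\theta\in\Theta}\max_{(i,j)\in\mathcal E,\,\omega\in\Omega}S_k\ge x\Big)\le C\,M\kappa\,e^{-(1-\epsilon'-o(1))x^2/2}.$$

Since $M\kappa=e^{\Lambda/2}$, this tends to zero when $(1-\epsilon')(1+\epsilon/2)^2>1$. Choosing $N$ with $(1+\epsilon)\cos(\pi/N)>1+\epsilon/2$ completes the proof. □

*Proof of Theorem 4(ii).* Let $X_{ti}=u_i^\top\varepsilon_t$, with $\varepsilon_t$ i.i.d. $N(0,I_p)$ and with the vectors of (16). The variables

$$\chi_{ri}(\theta)=B^{-1/2}\sum_{t\in\mathcal B_r}\varepsilon_{ti}e^{-\iota t\theta}$$

are i.i.d. standard complex Gaussian over $r$, $i$ and $\theta\in\Theta$. For a centre $i$ and one of its leaves $j$, the standardized error is

$$\sqrt{b/n}\sum_r(|\chi_{ri}|^2-1)+\sqrt{(1-b)/n}\sum_r\chi_{ri}\overline{\chi_{rj}}.$$

We have $Mm\to\infty$ and $\log(Mm)=o(n)$. By Cramér's moderate deviation theorem [24, Chapter VIII], the maximum of $n^{-1/2}\sum_r(|\chi_{ri}|^2-1)$ over centres and frequencies is $\{1+o_{\mathbb P}(1)\}\sqrt{2\log(Mm)}$. In particular, $\sum_r|\chi_{ri}|^2\ge n$ at the maximizer, with probability tending to one.

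On that event, condition on the centres. The real parts of $n^{-1/2}\sum_r\chi_{ri}\overline{\chi_{rj}}$ are then i.i.d. centred Gaussian over the leaves, with variance at least $1/2$. Choosing the best leaf gives $D_{\mathcal E}\ge\{1-o_{\mathbb P}(1)\}\sqrt{\Lambda_0}$, as in Theorem 3. □

*Proof of Corollary 5.* The entrywise bias is $O(B^{-1})$ by [1, Proposition 2]. This is $o(\sqrt{\Lambda/n})$ because $T=o(B^3\Lambda)$.

Apply Theorem 4(i) to $\{(i,i):i\in\mathcal V\}$, whose cover number is $|\mathcal V|\le2\kappa^2$. It gives

$$\max_{\theta\in\Theta,\,i\in\mathcal V}|\widehat F_{ii}/F_{ii}-1|=O_{\mathbb P}(\sqrt{\Lambda/n}+B^{-1})=o_{\mathbb P}(1).$$

The result follows from Theorem 4(i) with $\epsilon/2$. □

*Proof of Corollary 6.* Write $\Sigma_{ij}=u_i^\top u_j$ with real unit vectors. The variables $\pm(X_{1i}X_{1j}-\Sigma_{ij})/\sqrt2$ are uniformly sub-exponential, and they have the same covariance as $\pm\mathrm{Re}(u_i^\top Gu_j)$.

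Let $x=(1+\epsilon)\sqrt{2\log p}$ and $\beta=2x=o(\sqrt n)$. Lemma 10 and Theorem 1, with uniform weights, give for every fixed $\epsilon'>0$

$$\mathbb P\Big(\sqrt{n/2}\,\max_{i,j}|\widehat\Sigma_{ij}-\Sigma_{ij}|\ge x\Big)\le C_{\epsilon'}\,p\,e^{-(1-\epsilon'-o(1))x^2/2}.$$

This tends to zero for small $\epsilon'$. When $\Sigma=I_p$, Cramér's theorem applied to the $p$ independent diagonal entries gives the matching lower bound. □

## VI. Conclusion

To first order, the worst-case multiplicity of a set of spectral entries is the cover number (1), which can be as small as the square root of the number of entries. Under Assumptions 1 and 2 and the stated bandwidth conditions, this yields simultaneous bands with an optimal uniform leading constant. The second-order term remains open. In particular, we do not know whether Corollary 2 holds with $\epsilon=0$.

## VII. Appendix

### A. Synchronization of Overlaps

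The following result is [16, Theorem 3], in the form for a general constant diagonal block given in [17, Section 5].

**Lemma 7** (Panchenko)**.** *Let $(Q_{ll'})_{l,l'\ge1}$ be a bounded random array of real $4\times4$ blocks that is symmetric and positive semidefinite as a whole. Assume that its law is invariant under finite permutations of the indices and that all $Q_{ll}$ equal one deterministic matrix. Suppose that*

$$\mathbb Eg\,\varphi(Q_{1,r+1})=\frac1r\,\mathbb Eg\;\mathbb E\varphi(Q_{12})+\frac1r\sum_{l=2}^r\mathbb Eg\,\varphi(Q_{1l})\tag{17}$$

*for every $r\ge2$, every bounded measurable function $g$ of $(Q_{ll'})_{l,l'\le r}$, and every bounded measurable function $\varphi$ of finitely many of the quantities $x^\top Q^{\circ q}x$, where $q\ge1$ and $x\in\mathbb R^4$.*

*Then $Q_{12}=\Phi(\mathrm{tr}\,Q_{12})$ almost surely. Here $\Phi$ is a deterministic continuous map into the symmetric positive semidefinite matrices, and it is nondecreasing in the semidefinite order.*

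We need a finite version for two arrays. The passage to a finite version by compactness follows [18, Proposition 5.2].

**Lemma 8.** *For every $\eta>0$ there are $J\ge1$ and $\delta\in(0,\sqrt\eta\,]$ with the following property, in every dimension. Let $\langle\cdot\rangle$ denote the average over independent replicas from a random probability measure on a finite set of pairs of spins $(\sigma,\tilde\sigma)$. Let $R_{ll'}$ and $\tilde R_{ll'}$ be the two overlap arrays. Assume that:*

*(a) all the numbers $u^*v$ and $\tilde u^*\tilde v$ lie in one deterministic set of diameter at most $\delta$;*

*(b) there are constants $c_1,\dots,c_J$ such that, for all $j,r\le J$ and all measurable functions $g$ of $(R_{ll'})_{l,l'\le r}$ with $|g|\le1$,*

$$\Big|\mathbb E\Big\langle g\Big\{\sum_{l=1}^r\varphi_j(R_{1l})-(r-\tfrac12)\varphi_j(R_{1,r+1})-c_j\Big\}\Big\rangle\Big|\le\delta,\tag{18}$$

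*and the same holds for $\tilde R$ with the same constants.*

*Then $\mathbb E\langle\xi(R_{12}-\tilde R_{12})\rangle\ge-\eta$.*

*Proof.* Suppose not, and take counterexamples with $J\to\infty$ and $\delta\to0$. The arrays are bounded. So are the $c_j$, by (18) with $r=1$ and $g=1$. Pass to a subsequence along which the arrays converge jointly in law and every $c_j$ converges.

In the limit, $\mathbb E\xi(R_{12}-\tilde R_{12})\le-\eta$, and all diagonal blocks of both arrays equal one deterministic matrix $S$. Moreover, (18) becomes an equality, first for continuous $g$ and hence for bounded measurable $g$. Taking $r=1$ and $g=1$ gives

$$\mathbb E\varphi_j(R_{12})=2(\varphi_j(S)-c_j)=\mathbb E\varphi_j(\tilde R_{12}).\tag{19}$$

Eliminating $c_j$, we obtain

$$(r-\tfrac12)\,\mathbb Eg\,\varphi_j(R_{1,r+1})=\tfrac12\,\mathbb Eg\;\mathbb E\varphi_j(R_{12})+\sum_{l=2}^r\mathbb Eg\,\varphi_j(R_{1l}).\tag{20}$$

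To convert (20) into (17), take the exchangeable partition of $\mathbb N$ generated by the Chinese restaurant process with parameters $(1/2,0)$ [25]. Given the partition of $\{1,\dots,r\}$, the index $r+1$ joins a class of size $s$ with probability $(s-1/2)/r$.

Place an independent copy of the array $R$ on each class, and put zero blocks between different classes. The resulting array $R^\circ$ is exchangeable and positive semidefinite, with diagonal blocks $S$. Since $\varphi_j(0)=0$, we have $\mathbb E\varphi_j(R^\circ_{12})=\frac12\mathbb E\varphi_j(R_{12})$.

Condition on the partition of $\{1,\dots,r\}$ and on the arrays of the classes not containing $1$. Apply (20) to the class of $1$, with its size $s$ in place of $r$. The factor $s-1/2$ cancels, and we obtain (17) for $R^\circ$ and $\varphi=\varphi_j$. Linearity, continuity in $x$, polynomial approximation and a monotone class argument extend this to every $\varphi$ allowed in Lemma 7.

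With probability $1/2$, $R^\circ_{12}$ is a copy of $R_{12}$. By Lemma 7, $R_{12}$ is therefore almost surely Hermitian and lies in a deterministic set that is totally ordered in the semidefinite order. The same argument shows that $\tilde R_{12}$ is Hermitian.

The functions $\varphi_j$ built with $q=1$ determine all moments of a Hermitian overlap. By (19), $R_{12}$ and $\tilde R_{12}$ have the same law, so they lie in the same totally ordered set. Whatever their joint law, their difference is almost surely positive or negative semidefinite. Now (6) gives $\xi(R_{12}-\tilde R_{12})\ge0$, a contradiction. □

### B. Stars and the Cover Number

Regard $\mathcal E$ as an undirected graph. A star consists of a centre and $s$ adjacent leaves. A loop counts as a star with $s=1$.

**Lemma 9.** *For some $m,s\ge1$, the graph $\mathcal E$ contains $m$ vertex-disjoint stars with $s$ leaves each, where*

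$$m\sqrt s\ge\frac{\kappa(\mathcal E)}{6\{1+2\log_2\kappa(\mathcal E)\}}.$$

*Proof.* Take a maximal family of vertex-disjoint edges and loops, with $m_0$ members. Let $D_0$ be the set of vertices it covers. Then $|D_0|\le2m_0$, and every edge meets $D_0$.

For $k\ge1$, take a maximal family of disjoint stars with centres in $D_{k-1}$ and with $2^k$ leaves each, all outside $D_0$. Let $D_k$ be the set of centres and put $m_k=|D_k|$. This set is empty when $2^k>|\mathcal E|$.

Let $N_k$ be the set of neighbours of $D_{k-1}\setminus D_k$ that lie outside $D_0$. By maximality, each vertex of $D_{k-1}\setminus D_k$ has fewer than $2^k$ such neighbours that are not leaves of the $k$th family. Hence $|N_k|\le2^k|D_{k-1}|$.

Define

$$w_i=2^{(k-1)/2}\quad(i\in D_{k-1}\setminus D_k),\qquad w_j=\sum_{k\ge1}2^{-(k-1)/2}\mathbf 1\{j\in N_k\}\quad(j\notin D_0).$$

This vector is feasible in (1). Therefore

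$$\kappa(\mathcal E)\le3\sum_{k\ge0}2^{k/2}|D_k|\le6(1+\log_2|\mathcal E|)\max_k2^{k/2}m_k.$$

The claim follows from (4). □

### C. A Multiplicative Lindeberg Inequality

**Lemma 10.** *Let $U_1,\dots,U_n$ be i.i.d. centred random vectors. Let $U'$ be a centred Gaussian vector whose covariance differs from that of $U_1$ by at most $\delta$ in each entry. Suppose that every coordinate $y$ of $U_1$ and of $U'$ satisfies $\mathbb E|y|^3e^{3\beta|y|/\sqrt n}\le A$. Then, for $S=n^{-1/2}\sum_rU_r$ and any probability weights $\pi_k$,*

$$\mathbb E\Big(\sum_k\pi_ke^{\beta S_k}\Big)^{1/2}\le\exp\big(\delta\beta^2+2A\beta^3/\sqrt n\big)\;\mathbb E\Big(\sum_k\pi_ke^{\beta U'_k}\Big)^{1/2}.$$

*Proof.* Let $\langle\cdot\rangle$ denote the average over $k$ with any deterministic probability weights. For a vector $z$, put $x=\langle e^z\rangle-1$ and $\mathcal R=\langle|z|^3e^{3|z|}\rangle$, with the absolute values taken coordinatewise. Taylor's formula and Hölder's inequality give

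$$|x-\langle z\rangle-\tfrac12\langle z^2\rangle|\le\mathcal R/6,\qquad|x^2-\langle z\rangle^2|\le\mathcal R,\qquad|x|^3\le\mathcal R.$$

Also $|\sqrt{1+x}-1-x/2+x^2/8|\le|x|^3/2$ for $x\ge-1$. Hence

$$\big|\langle e^z\rangle^{1/2}-1-\tfrac12\langle z\rangle-\tfrac14\langle z^2\rangle+\tfrac18\langle z\rangle^2\big|\le\mathcal R.$$

Apply this to $z=\beta U_1/\sqrt n$ and to $z'=\beta U'/\sqrt n$. Since $\mathbb E\langle e^{z'}\rangle^{1/2}\ge1$ by Jensen's inequality,

$$\mathbb E\langle e^z\rangle^{1/2}\le\big(1+\delta\beta^2/n+2A\beta^3/n^{3/2}\big)\,\mathbb E\langle e^{z'}\rangle^{1/2}.$$

Now replace the $U_r$ one at a time by independent copies of $U'$. At each replacement, condition on the other summands and absorb them into the weights. Multiplying the $n$ factors proves the lemma. □
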